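# Metastability and Noise-Induced Multiplier Consensus in Fully Distributed Primal–Dual Dynamics for GNEPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual dynamics with private multipliers can settle at non-variational generalized Nash equilibria (GNEs). We ask how long such an equilibrium lasts when the gradients carry noise of size $\varepsilon$, and where the state goes next. For strongly monotone games with independent linear inequality constraints, the multipliers become exactly equal in finite time, although they are never exchanged. As $\varepsilon\to0$, and while the multipliers in dispute stay positive, the state creeps through the set of GNEs, always eroding the disagreement with the lowest energy barrier. We find the sharp exponential time scale of this motion and, for a class of quadratic games, an explicit water-filling formula for the path.

## I. Introduction

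In a Generalized Nash Equilibrium Problem (GNEP), agents who share a constraint may attach different multipliers to it. This typically produces a continuum of equilibria, among which the variational GNE (v-GNE) is the one with equal multipliers. Yin [1] studies dynamics in which each agent updates its own multipliers and never reveals them, so that the initialization determines which equilibrium is reached.

The selected equilibrium is stored in the differences between the private multipliers. For inequality constraints, these differences can shrink but never grow. We therefore ask: **if the gradients are slightly noisy, how long does the algorithm remember its equilibrium, and along which path does it forget it?**

Theorem 1 shows that any nondegenerate gradient noise erases the differences in finite time. Theorem 2, the main result, describes the small-noise path and its time scale, for any number of agents and constraints and for non-quadratic costs. Theorem 3 makes both explicit for a class of quadratic games. In that class, with one constraint, the consensus time $\tau$ satisfies
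$$\varepsilon^2\log\tau\to\frac{\lambda_\star^2}{2\sigma^2}.$$
Here $\lambda_\star$ is the v-GNE multiplier and $\sigma^2$ is an explicit variance. The exponent is the same from every non-variational equilibrium with positive multipliers.

### A. Literature Review

Standard distributed methods compute the v-GNE by communicating multipliers [4], and stochastic gradients have been treated by penalty methods [5]. The dynamics without multiplier exchange appear in [2], [3] for shared equalities. There the differences are conserved, and gradient noise does not change this. The closest work is [1], which treats inequalities and quadratic costs without noise. It shows that the differences are monotone, and it proves convergence when their limit admits a KKT point with all constraints active. The case for the v-GNE as a refinement is discussed in [6], [7]. To our knowledge, the lifetime of the other equilibria under these dynamics has not been studied.

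Several ideas below come from elsewhere. Equilibrium selection by small noise goes back to [8], and our barriers are quasipotentials in the sense of [9]. Quasipotentials that evolve on exponential time scales occur in [10], through a quasilinear equation or prescribed slow coefficients. Here they evolve through the rare excursions of the trajectory itself. The merging of reflected paths with a common input is familiar from queueing theory [11], and the lowest-barrier rule resembles the extremal dynamics of [12]. Our Lyapunov function adds a slack term to the cross-term construction of [1], [13].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $\|\cdot\|_T$ for the supremum norm on $[0,T]$, and $a_\pm=\max\{\pm a,0\}$. The projection $[a]^+_b$ equals $a$ if $b>0$ and $a_+$ if $b=0$, and acts componentwise. The constant $C$ may change between lines but never depends on $\varepsilon$.

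### B. Problem Formulation

Agent $v\in\{1,\dots,N\}$ chooses a block $z_v$ of $z\in\mathbb R^n$ and has a cost $f_v$ that is differentiable in $z_v$. The constraints are $g(z)=Az-b\le0$, with $p$ rows. Row $i$ is sensed by a set $S_i$ of agents, which includes every agent whose variables enter it.

Let $a^i$ be row $i$ of $A$, written as a column, and let $a^i_v$ be $a^i$ with all entries outside block $v$ set to zero. The pseudo-gradient is $F(z)=(\nabla_{z_v}f_v(z))_v$.

**Assumption 1.** The map $F$ is $\delta$-strongly monotone and $L$-Lipschitz, and $\operatorname{rank}A=p$.

This assumption holds throughout and covers the games of [1].

### C. Equilibria and KKT Conditions

A point $z$ is a GNE exactly when there are multipliers with
$$F(z)+\sum_i\sum_{v\in S_i}a^i_v\lambda^i_v=0,\qquad 0\le\lambda^i_v\perp g^i(z)\le0 .$$
It is the v-GNE when the $\lambda_v^i$ can be chosen independent of $v$.

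### D. Small-Noise Estimates

An absolutely continuous path $\omega$ with control $u=\dot\omega$ has *energy* $\mathcal E(\omega)=\frac12\int|u|^2$. Let $\mathcal K_T(h)$ be the set of paths on $[0,T]$ that start at $0$ and have energy at most $h$. This set is compact in $\|\cdot\|_T$. Let $W$ be a standard Brownian motion in $\mathbb R^n$.

**Proposition 1** (see [9, Ch. 3]). *For $T,\rho>0$, $h\ge0$ and $\omega\in\mathcal K_T(h)$,*
$$\mathbb P(\|\varepsilon W-\omega\|_T<\rho)\ge e^{-h/\varepsilon^2}\,\mathbb P(\|\varepsilon W\|_T<\rho)\quad\text{for all }\varepsilon>0,\tag{1}$$
$$\limsup_{\varepsilon\to0}\varepsilon^2\log\mathbb P\big(\operatorname{dist}(\varepsilon W,\mathcal K_T(h))\ge\rho\big)\le-h.\tag{2}$$

Inequality (1) follows from the Cameron–Martin formula and the symmetry of the ball. Inequality (2) is Schilder's upper bound.

## III. The Fully Distributed Algorithm Under Noise

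We add gradient noise to the algorithm of [1]. The matrix $\Sigma\in\mathbb R^{n\times n}$ is invertible, and a block-diagonal $\Sigma$ describes independent errors at the agents.

> **Algorithm 1** (agent $v$, started from any $z_v(0)$ and $\lambda_v^i(0)\ge0$)
>
> 1. $\mathrm dz_v=-\big(F(z)+\sum_{i:\,v\in S_i}a^i_v\lambda^i_v\big)_v\,\mathrm dt+\varepsilon(\Sigma\,\mathrm dW)_v$.
> 2. $\dot\lambda^i_v=[g^i(z)]^+_{\lambda^i_v}$ for each $i$ with $v\in S_i$.

The initial condition is deterministic and fixed from now on. We also consider the same equations with $\varepsilon W$ replaced by an arbitrary continuous input $\omega$.

### A. Reduction of the Difference Vector

As in [1], put $\lambda^i=\min_v\lambda^i_v$, $\Delta^i_v=\lambda^i_v-\lambda^i$ and $D\Delta=\sum_{i,v}a^i_v\Delta^i_v$. Define the *spread* $d^i=\max_v\Delta^i_v$. Constraint $i$ is *disputed* when $d^i>0$.

**Lemma 1.** *The spread stays in $\mathcal B=\prod_i[0,d^i(0)]$ and determines the differences through $\Delta^i_v(d)=\big(\Delta^i_v|_{t=0}-d^i(0)+d^i\big)_+$. The dynamics are equivalent to*
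$$
\begin{aligned}
\mathrm dz&=-\big(F(z)+A^\top\lambda+D\Delta(d)\big)\mathrm dt+\Sigma\,\mathrm d\omega,\\
\dot\lambda&=[g(z)]^+_\lambda,\\
\dot d^i&=-\mathbf 1\{\lambda^i=0,\ d^i>0\}\,g^i(z)_- .
\end{aligned}\tag{3}
$$
*Solutions are global and unique. On bounded time intervals they depend continuously on the initial state and on $\omega$.*

*Proof.* Let $G^i(t)=\int_0^tg^i(z)$. Skorokhod's reflection formula [14, Lemma 3.6.14] gives
$$\lambda^i_v(t)=G^i(t)+\max\Big\{\lambda^i_v(0),\ \max_{r\le t}(-G^i(r))\Big\}.$$
Hence every difference on constraint $i$ has decreased by the common amount $\int_0^t\mathbf 1\{\lambda^i=0\}g^i(z)_-$, truncated at zero. This proves the reduction. The formula is Lipschitz in $(\lambda_v^i(0),G^i)$ for the supremum norm, so Picard iteration and Gronwall's inequality give the remaining claims. ∎

The *frozen system* consists of the first two equations of (3), with $d$ held constant. It has the same well-posedness properties.

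Write $x=(z,\lambda)$. The frozen system has a unique equilibrium $\hat x(d)=(\hat z(d),\hat\lambda(d))$, the KKT pair of a strongly monotone variational inequality (compare the price-directed parametrization of [15]). Strong monotonicity and full row rank make $\hat x$ Lipschitz in $d$. At $d=0$ it is the v-GNE pair $x_\star=(z_\star,\lambda_\star)$.

For two frozen trajectories with the same $d$ and controls $u,u'$, monotonicity of the normal cone gives
$$\frac12\frac{\mathrm d}{\mathrm dt}|x-x'|^2\le-\delta|z-z'|^2+(z-z')^\top\Sigma(u-u')\le\frac{\|\Sigma\|^2}{4\delta}|u-u'|^2.\tag{4}$$

### B. Input-to-State Stability with Respect to Frozen Equilibria

We need a version of the estimate in [1] that allows inactive constraints and rough inputs. Let $\zeta$ solve $\mathrm d\zeta=-\zeta\,\mathrm dt+\Sigma\,\mathrm d\omega$ with $\zeta(0)=0$.

**Lemma 2.** *There are $C,\alpha>0$ such that, for every $\hat d\in\mathcal B$ and every trajectory of (3) or of the frozen system,*
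$$|x(t)-\hat x(\hat d)|^2\le C\Big(e^{-\alpha t}(1+|x(0)|^2)+|\zeta(t)|^2+\int_0^te^{-\alpha(t-r)}\big(|\zeta(r)|^2+|d(r)-\hat d|^2\big)\mathrm dr\Big).\tag{5}$$

*Proof.* Put $\tilde z=z-\zeta-\hat z$, $\tilde\lambda=\lambda-\hat\lambda$, $\tilde x=(\tilde z,\tilde\lambda)$ and $q=A\tilde z$. The slack $c=b-A\hat z\ge0$ satisfies $c^\top\tilde\lambda=c^\top\lambda\ge0$. We have
$$\dot{\tilde z}=-\big(F(\hat z+\tilde z)-F(\hat z)\big)-A^\top\tilde\lambda+e_1,\qquad g(z)=q-c+e_2,$$
where $e=(e_1,e_2)$ satisfies $|e|\le C(|\zeta|+|d-\hat d|)$. For $\mu>0$ with $\mu\|A\|\le1/2$, define
$$V=\tfrac12|\tilde x|^2+\mu(q+c)^\top\tilde\lambda,\qquad\text{so that}\qquad\tfrac14|\tilde x|^2\le V\le\tfrac34|\tilde x|^2+\mu c^\top\lambda .$$

Either $\dot\lambda^i=g^i$, or else $\dot\lambda^i=0$, $g^i<0$ and $\tilde\lambda^i\le0$. Therefore
$$\tilde\lambda^\top\dot\lambda\le\tilde\lambda^\top(q+e_2)-c^\top\lambda .$$
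The componentwise identity $(q+c)(q-c+e_2)=(q+e_2/2)^2-(c-e_2/2)^2$ gives
$$(q+c)^\top\dot\lambda\le2|q|^2+\tfrac12|e_2|^2 .$$
Combining these bounds with Young's inequality,
$$\dot V\le-\big(\delta-2\mu\|A\|^2-\tfrac12\mu L^2\big)|\tilde z|^2-\tfrac\mu2|A^\top\tilde\lambda|^2-c^\top\lambda+C|\tilde x||e|+C|e|^2 .$$
For small $\mu$, full row rank yields $\dot V\le-\alpha V+C|e|^2$. Integration proves (5). ∎

We record three consequences.

**(S1)** If $\omega=\varepsilon W$, then $\mathbb E|\zeta(t)|^2\le C\varepsilon^2$, so $\sup_t\mathbb E|x(t)|^2<\infty$.

**(S2)** A bounded finite-energy trajectory on $(-\infty,T]$ satisfies $x(t)\to\hat x(d(-\infty))$ as $t\to-\infty$. To see this, apply (5) from a starting time tending to $-\infty$, and use $|\zeta(t)|^2\le C\int_{-\infty}^t|u|^2$.

**(S3)** Without noise, $d(t)$ decreases to a limit $\bar d$, and $x(t)\to\hat x(\bar d)$. This limit is a GNE, because a constraint that is slack in the limit drives all its multipliers to zero. We keep the symbol $\bar d$ for this noiseless limit.

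### C. Energy Barriers

**Definition 1.** The *barrier* $H_i(d)$ is the infimum of the energies of controls that steer the frozen system from $\hat x(d)$ to $\{\lambda^i=0\}$ in finite time. Put
$$H(d)=\min\{H_i(d):d^i>0\},\qquad H(0)=+\infty .$$

A state *touches* constraint $i$ if $\lambda^i=0$ and $g^i\le0$. It *presses* $i$ if $\lambda^i=0$ and $g^i<0$. The spread decreases only through pressing. A frozen trajectory from $\hat x(d)$ touches $i$ at the first zero of $\lambda^i$.

An *excursion at $d$* is a bounded finite-energy frozen trajectory on a half-line $(-\infty,T]$. We say that it touches or presses $i$ if its final state does.

Let $\psi^i$ be a vector such that $A\psi^i$ is the $i$th unit vector. Two observations will be used repeatedly.

**(O1)** Touching can be turned into pressing with arbitrarily small energy. It suffices to prescribe $\dot z=-\psi^i$ for a short time, which takes a bounded control.

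**(O2)** Pressing is robust. Suppose a trajectory presses $i$ at time $T$ and is continued beyond $T$. Choose $\beta,\kappa>0$ with $g^i\le-2\kappa$ on $[T,T+2\beta]$. Any sufficiently close trajectory has $\lambda^i(T)\le\kappa\beta$ and $g^i\le-\kappa$ on that interval. It therefore presses $i$ throughout $[T+\beta,T+2\beta]$.

**Lemma 3.** *For all $i$ and $d\in\mathcal B$:*

*(a) $\delta\|\Sigma\|^{-2}\hat\lambda^i(d)^2\le H_i(d)\le C\hat\lambda^i(d)^2$.*

*(b) $H_i(d)$ is the least energy of an excursion at $d$ that touches $i$, and this minimum is attained.*

*(c) $H_i$ is continuous. Hence $H$ is upper semicontinuous.*

*(d) If $H_i(d)>0$, every excursion at $d$ that presses $i$ has energy strictly greater than $H_i(d)$.*

*Proof.* (a) The lower bound follows by integrating (4) with $x'=\hat x(d)$. The upper bound is trivial if $\hat\lambda^i=0$. Otherwise $g^i(\hat z)=0$, and we prescribe
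$$z(t)=\hat z-6t(1-t)\hat\lambda^i\psi^i,\qquad0\le t\le1 .$$
Then $\lambda^i(1)=0$, the other multipliers do not move, and the control is bounded by $C\hat\lambda^i$.

(b), (c) Take an excursion of energy $E$ that touches $i$. Extend it by (O1), at cost $\eta$, so that it presses $i$. By (S2), its state at a sufficiently early time is arbitrarily close to $\hat x(d)$. Start from $\hat x(d)$ at that time and use the same control. By (4) the distance between the two trajectories never increases, so (O2) shows that the new one reaches $\lambda^i=0$. Since $\eta$ is arbitrary, $H_i(d)\le E$.

Now let $d_\nu\to d$. Choose trajectories from $\hat x(d_\nu)$ that touch $i$ at time $0$ and have energy at most $H_i(d_\nu)+1/\nu$. Extend them as constants into the past. By (a) and (4), their energies and states are uniformly bounded.

Along a subsequence realizing $\liminf H_i(d_\nu)$, the controls converge weakly in $L^2(-\infty,0)$ and the states converge at all negative integer times. Continuous dependence gives a limiting excursion at $d$ that touches $i$ and has energy at most $\liminf H_i(d_\nu)$. This proves lower semicontinuity, and the case $d_\nu=d$ proves attainment.

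Finally, by (O1) there is a nearly optimal control from $\hat x(d)$ that presses $i$. By (O2) and continuous dependence, the same control, extended by zero, reaches $\lambda^i=0$ for all nearby spreads. This proves upper semicontinuity.

(d) By (b), the control is nonzero on some bounded interval. Multiply it there by $1-\eta$, and continue briefly with zero control after the final time. For small $\eta$, (O2) gives an excursion that touches $i$ with strictly less energy. Apply (b) to this excursion. ∎

By (a), $H(d)>0$ means that every multiplier of every disputed constraint is positive. In that case $\hat z(d)$ is a GNE, with multipliers $\hat\lambda^i(d)+\Delta^i_v(d)$.

**Lemma 4.** *Consider a bounded finite-energy trajectory of (3) on $\mathbb R$, and put $d_-=d(-\infty)$. If $H(d_-)>0$ and the energy is at most $H(d_-)$, then $d\equiv d_-$.*

*Proof.* By (S2), the multipliers of the constraints disputed at $d_-$ are positive on some half-line $(-\infty,t_0]$. Hence $d=d_-$ there.

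Continue from $t_0$ with the frozen system and the same control. By Lemma 3(d), this continuation never presses a disputed constraint. It therefore solves (3) with constant spread, and uniqueness identifies it with the given trajectory. ∎

### D. Consensus in Finite Time

We return to $\omega=\varepsilon W$. For $R>0$ and $0\le h<\infty$, let
$$\mathcal N(R,h)=\#\{k\in\mathbb Z_{\ge0}:\ |x(k)|\le R,\ H(d(k))\le h\}.$$
The spread can be spent only once, which limits this count over the entire run.

**Lemma 5.** *For every $\varepsilon>0$ we have $\mathbb E\,\mathcal N(R,h)<\infty$. Moreover,*
$$\limsup_{\varepsilon\to0}\varepsilon^2\log\mathbb E\,\mathcal N(R,h)\le h .$$

*Proof.* Fix $i$ and $\eta>0$. The set $Y_i$ of states $(x,d)$ with $|x|\le R$ and $H_i(d)\le h$ is compact.

From any state in $Y_i$, some control of energy below $h+\eta$ makes the frozen system press $i$. First use zero control until (5) brings the state close to $\hat x(d)$. Then use a nearly optimal control, together with (O1) and (O2).

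Apply this control to (3). Either the spread decreases, or the trajectory coincides with the frozen one and presses $i$. In both cases, continuous dependence and (O2) give $\kappa>0$ such that, for all nearby initial states and inputs,
$$|d|_1\text{ drops by at least }\kappa,\quad\text{or}\quad d^i\text{ ends at zero}.\tag{6}$$

A finite cover of $Y_i$ gives a common $\kappa$, a common radius $\rho$ for the inputs, and a common integer horizon $T$. None of these depends on $\varepsilon$. By (1), from every state in $Y_i$, event (6) occurs within time $T$ with probability at least
$$\pi=e^{-(h+\eta)/\varepsilon^2}\,\mathbb P(\|\varepsilon W\|_T<\rho)>0 .$$

The process $\Psi=|d|_1/\kappa+\mathbf 1\{d^i>0\}$ is nonnegative and nonincreasing. If $d^i>0$ at the start, (6) lowers it by at least one. The Markov property gives
$$\pi\sum_{k\ge0}\mathbb P\big((x(k),d(k))\in Y_i,\ d^i(k)>0\big)\le\sum_{k\ge0}\mathbb E[\Psi(k)-\Psi(k+T)]\le T\Psi(0).$$
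Summing over $i$ proves finiteness. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the second claim. ∎

**Theorem 1.** *For every initial condition and every $\varepsilon>0$, the consensus time $\tau=\inf\{t:d(t)=0\}$ is almost surely finite. The multipliers agree exactly from time $\tau$ on, and*
$$\limsup_{t\to\infty}\mathbb E|x(t)-x_\star|^2\le C\varepsilon^2 .$$

*Proof.* Put $\bar h=\max_i\max_{\mathcal B}H_i$. By (S1) and Fatou's lemma, $\liminf_k|x(k)|<\infty$ almost surely. On $\{\tau=\infty\}$ this forces $\mathcal N(R,\bar h)=\infty$ for some integer $R$, which has probability zero by Lemma 5.

The spread remains zero after $\tau$. The last claim follows from (5) with $\hat d=0$ and dominated convergence. ∎

### E. The Small-Noise Path and Its Time Scale

One unusually large fluctuation could erase much of the spread at once. The next lemma shows that, throughout the run, the noise never supplies appreciably more energy than the current lowest barrier. Put
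$$t_\varepsilon=e^{(\bar h+1)/\varepsilon^2},\qquad h_k=\min\{H(d(k)),\ \varepsilon^2\log(k+1)\}.$$

**Lemma 6.** *There are $R<\infty$, positive numbers $\eta_\varepsilon\to0$, and events $\mathcal G_\varepsilon$ with $\mathbb P(\mathcal G_\varepsilon)\to1$, on which the following hold.*

*(G1) $|x(t)|\le R$ for $t\le2t_\varepsilon$.*

*(G2) $\mathcal N(R,h)\le e^{(h+\eta_\varepsilon)/\varepsilon^2}$ for all $h\ge0$.*

*(G3) For every integer $0\le k\le t_\varepsilon$, the path $\varepsilon(W(k+\cdot)-W(k))$ is within $\eta_\varepsilon$ of $\mathcal K_{1/\eta_\varepsilon}(h_k+\eta_\varepsilon)$.*

*Proof.* By a diagonal argument, it suffices to treat each fixed $\eta>0$ in place of $\eta_\varepsilon$, with $R$ independent of $\eta$.

Let $m$ be the largest oscillation of $\varepsilon W$ over a unit subinterval of $[0,2t_\varepsilon]$. Gaussian tails give $\mathbb P(m>m_0)\le Ct_\varepsilon e^{-m_0^2/(C\varepsilon^2)}$, which tends to zero for a large constant $m_0$. Integration by parts gives $|\zeta|\le3\|\Sigma\|m$ on $[0,2t_\varepsilon]$. Thus (5) implies (G1).

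The count $\mathcal N(R,h)$ is nondecreasing in $h$ and constant for $h\ge\bar h$. So (G2) follows from Lemma 5 and Markov's inequality on a finite grid of mesh $\eta/4$.

For (G3), take a grid of mesh at most $\eta/2$ on $[0,\bar h+2]$, and fix a grid point $h$. By Lemma 5, the expected number of integers $k$ with $|x(k)|\le R$ and $h_k\le h$ is at most
$$\mathbb E\,\mathcal N(R,h)+e^{h/\varepsilon^2}\le e^{(h+o(1))/\varepsilon^2}.$$
Whether $k$ is such an integer is determined by the past at time $k$. The subsequent noise increment is independent of that past. By (2), its distance from $\mathcal K_{1/\eta}(h+\eta/2)$ is at least $\eta$ with probability at most $e^{-(h+\eta/2-o(1))/\varepsilon^2}$.

The expected number of failures therefore tends to zero. Rounding each $h_k$ up to the grid proves (G3). ∎

For small $\varepsilon$, (G1) and (G2) with $h=\bar h$ give $\tau<t_\varepsilon$ on $\mathcal G_\varepsilon$. They also give the implication
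$$H(d(\cdot))\le h\text{ on }[a,t)\quad\Longrightarrow\quad t\le a+1+e^{(h+\eta_\varepsilon)/\varepsilon^2}.\tag{7}$$

Suppose that the noiseless limit has $\ell:=|\bar d|_1>0$. We parametrize the motion by the amount $\xi\in[0,\ell]$ of additional spread erased:
$$T_\varepsilon(\xi)=\inf\{t:|d(t)|_1\le\ell-\xi\},\qquad\gamma_\varepsilon(\xi)=d(T_\varepsilon(\xi)).$$
The coordinates of $\gamma_\varepsilon$ are nonincreasing and sum to $\ell-\xi$. These curves are therefore 1-Lipschitz in $|\cdot|_1$, and every sequence of them has a uniformly convergent subsequence.

**Definition 2.** An *avalanche* is a bounded trajectory of (3) on $\mathbb R$ with zero input and nonconstant spread. For a limit curve $\gamma$, a parameter $\xi\in(0,\ell)$ is *regular* if no avalanche with $d(-\infty)\in\gamma([0,\xi])$ passes through the spread $\gamma(\xi)$.

By Lemma 4, avalanches can start only where $H=0$. In particular, $\xi$ is regular whenever $H>0$ on $\gamma([0,\xi])$.

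**Theorem 2.** *Let $\varepsilon_\nu\to0$, choose any outcome in each $\mathcal G_{\varepsilon_\nu}$, and suppose that $\gamma_{\varepsilon_\nu}\to\gamma$ uniformly. Write $T_\nu=T_{\varepsilon_\nu}$. Then $\gamma(0)=\bar d$, and the following hold.*

*(i) **Only the lowest barrier erodes.** If $\xi$ is regular and $H_i(\gamma(\xi))>H(\gamma(\xi))$, then $\gamma^i$ is constant near $\xi$.*

*(ii) **The highest barrier met sets the time.** For $0<\xi<\ell$,*
$$\sup_{\xi'<\xi\ \mathrm{regular}}H(\gamma(\xi'))\le\liminf_\nu\varepsilon_\nu^2\log T_\nu(\xi)\le\limsup_\nu\varepsilon_\nu^2\log T_\nu(\xi)\le\max_{[0,\xi]}H\circ\gamma .$$
*If $H>0$ on $\gamma([0,\xi])$ and no coordinate of $\gamma$ first vanishes at $\xi$, all four quantities are equal.*

*(iii) The consensus times satisfy $\limsup_\nu\varepsilon_\nu^2\log\tau_\nu\le\max_i\max_{0\le d\le\bar d}H_i(d)$.*

*Proof.* **Step 1: the initial transient.** By (G3) at $k=0$, the inputs tend to zero on bounded intervals. Hence the spreads $d_\nu$ converge there to the noiseless spread, which tends to $\bar d$.

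By monotonicity, the $\ell^1$ distance between two values of $d_\nu$ equals the difference of their $\ell^1$ norms. Three facts follow:

- $\gamma(0)=\bar d$.
- If $t_\nu\to\infty$, every limit point of $d_\nu(t_\nu)$ lies on $\gamma$.
- If $d_\nu(t_\nu)\to\gamma(\xi)$ with $\xi>0$, then $t_\nu\to\infty$.

**Step 2: the trajectory around an erosion event.** Let $\xi$ be regular, and suppose that $\gamma^i$ is not constant on any neighborhood of $\xi$. Since $d_\nu^i$ decreases only through pressing, there are times $t_\nu\le\tau_\nu$ at which the state presses $i$ and $d_\nu(t_\nu)\to\gamma(\xi)$. Step 1 gives $t_\nu\to\infty$. We claim that
$$H_i(\gamma(\xi))\le\min\{H(\gamma(\xi)),\,s\},\qquad s:=\liminf_\nu\varepsilon_\nu^2\log t_\nu.\tag{8}$$

Pass to a subsequence realizing $s$, and shift time by $k_\nu=\lfloor t_\nu\rfloor$. For each integer $a>0$, apply (G3) at $k_\nu-a$. It shows that on $[-a,a]$ the shifted inputs are asymptotically close to paths of bounded energy.

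Along a further subsequence, the inputs converge locally uniformly. By (G1) and continuous dependence, so do the trajectories. The limit $(x_\infty,d_\infty)$ is a bounded trajectory of (3) on $\mathbb R$. At some time in $[0,1]$ it touches $i$ and has spread $\gamma(\xi)$. By Step 1, $d_-:=d_\infty(-\infty)$ lies in $\gamma([0,\xi])$.

Energy is lower semicontinuous and $H$ is upper semicontinuous. So the energy of the limit on $[-a,a]$ is at most
$$\limsup_\nu h_{k_\nu-a}\le\min\{H(d_\infty(-a)),\,s\}.$$
Letting $a\to\infty$, its total energy satisfies $E\le\min\{H(d_-),s\}$.

If $H(d_-)>0$, Lemma 4 shows that $d_\infty$ is constant. If $H(d_-)=0$, the input vanishes, and $d_\infty$ is constant because $\xi$ is regular. In either case $d_-=\gamma(\xi)$, and the limit contains an excursion at $\gamma(\xi)$ that touches $i$. Lemma 3(b) gives $H_i(\gamma(\xi))\le E$. This proves (8), and hence (i).

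**Step 3: the lower bound.** Let $\xi'<\xi$ be regular. Since $|\gamma|_1$ is strictly decreasing, some coordinate $\gamma^i$ is nonconstant on every right neighborhood of $\xi'$. In particular $\gamma^i(\xi')>0$, so $H(\gamma(\xi'))\le H_i(\gamma(\xi'))$.

Apply Step 2 at $\xi'$. The resulting times satisfy $t_\nu\le T_\nu(\xi)$ for large $\nu$, so (8) gives the lower bound in (ii).

**Step 4: the upper bounds.** Let $h>\max_{[0,\xi]}H\circ\gamma$. The set $\{H<h\}$ is open in $\mathcal B$ and contains $\gamma([0,\xi])$. By Step 1, there is a fixed $a$ such that, for large $\nu$, it contains $d_\nu(t)$ for all $t\in[a,T_\nu(\xi)]$. Now (7) gives the upper bound in (ii).

The same argument proves (iii), because $H\le\max_iH_i$ before $\tau$ and $\max_iH_i$ is continuous.

Finally, $H\circ\gamma$ is right-continuous, and it is continuous except where a coordinate first vanishes. This gives the equality case. ∎

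*Remark 1.* Theorem 2 applies to every limit curve and does not assert that the limit is unique. When its conclusions determine the curve, they yield convergence in probability, because $\mathbb P(\mathcal G_\varepsilon)\to1$. After an avalanche, we do not claim that the two bounds in (ii) agree.

### F. Quadratic Games and Water-Filling

Let $F(z)=Mz+\mathbf r$, and put
$$J=\begin{bmatrix}-M&-A^\top\\A&0\end{bmatrix}.$$
This matrix is Hurwitz. Indeed, $\operatorname{Re}(x^*Jx)\le-\delta|z|^2$, and full row rank excludes eigenvectors with $z=0$.

Let $k_i(t)^\top$ be row $n+i$ of $e^{Jt}\left[\begin{smallmatrix}\Sigma\\0\end{smallmatrix}\right]$, and define
$$\sigma_i^2=\int_0^\infty|k_i(t)|^2\,\mathrm dt .$$
This is the stationary variance of $\lambda^i$ in the unprojected system with $\varepsilon=1$. It is positive because $k_i'(0)=\Sigma^\top a^i\ne0$.

**Lemma 7.** *Suppose that every component of $\hat\lambda(d)$ is positive, and put $Q_i=\hat\lambda^i(d)^2/(2\sigma_i^2)$. Then $\min_iH_i(d)=\min_iQ_i$, and every index that minimizes $H_i(d)$ also minimizes $Q_i$.*

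*Proof.* All constraints are active at $\hat x(d)$, so the unprojected error dynamics are linear with matrix $J$. By Cauchy–Schwarz, a bounded solution on $(-\infty,0]$ with energy $E$ satisfies
$$|\lambda^j(t)-\hat\lambda^j|\le\sigma_j\sqrt{2E}\qquad\text{for all }j,t.\tag{9}$$
Equality holds for $j=i$ and $t=0$ when $u(t)$ is proportional to $k_i(-t)$.

Let $i$ minimize $Q_i$, and choose such a control with $\lambda^i(0)=0$. Its energy is $Q_i$, so (9) keeps all multipliers nonnegative. The solution is therefore an excursion that touches $i$, and $\min_jH_j\le\min_jQ_j$.

Conversely, let $i$ minimize $H_i$, and take an optimal excursion. By Lemma 3(a) and (d), it never presses any constraint, so it solves the linear system. Then (9) gives $Q_i\le H_i$. ∎

**Assumption 2.** There are weights $w^i_v>0$ with $AM^{-1}a^i_v=w^i_v\,AM^{-1}a^i$ for all $i$ and $v\in S_i$.

Summing over $v$ gives $\sum_vw^i_v=1$. For $p=1$, only positivity is a restriction. It holds, for example, when the costs are decoupled and every sensing agent enters the constraint. Section IV gives an example with several constraints.

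**Theorem 3.** *Under Assumption 2, suppose that in the noiseless limit every constraint is disputed and all multipliers $\bar\lambda^i_v$ are positive. Then $\sum_vw^i_v\bar\lambda^i_v=\lambda^i_\star$. Put*
$$s_\star=\min_i\frac{(\lambda^i_\star)^2}{2\sigma_i^2}.$$
*For $0<s<s_\star$, in probability as $\varepsilon\to0$,*
$$\lambda^i_v\big(e^{s/\varepsilon^2}\big)\ \longrightarrow\ \max\big\{\sigma_i\sqrt{2s},\ \bar\lambda^i_v-m_i(s)\big\},\tag{10}$$
*where $m_i(s)\ge0$ is the unique number for which the $w^i$-weighted mean of the right side equals $\lambda^i_\star$.*

*The first time $\tau_1$ at which some constraint reaches consensus satisfies $\varepsilon^2\log\tau_1\to s_\star$ in probability. For $p=1$, $\tau_1=\tau$.*

*Proof.* Under Assumption 2, the stationarity equation gives
$$Az=-AM^{-1}\mathbf r-\sum_iAM^{-1}a^i\sum_vw^i_v\lambda^i_v .$$
Thus all constraints remain active if the weighted means keep their noiseless limiting values. For $0\le d\le\bar d$, it follows that
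$$\hat\lambda^i(d)=\phi_i(d^i):=\sum_vw^i_v\big(\bar\lambda^i_v-\Delta^i_v(d)\big)\ge\min_v\bar\lambda^i_v>0 .$$
Each $\phi_i$ is continuous and strictly decreasing, and taking $d=0$ identifies $\lambda^i_\star$. By Lemma 3(a), every parameter of a limit curve $\gamma$ is regular.

Let $\xi_1$ be the first parameter at which a coordinate of $\gamma$ vanishes. Define the nondecreasing function
$$\theta(\xi)=\min_i\phi_i(\gamma^i(\xi))/\sigma_i .$$
On $[0,\xi_1)$, Lemma 7 gives $H\circ\gamma=\theta^2/2$. Together with Theorem 2(i), it also shows that $\gamma^i$ is locally constant wherever $\phi_i(\gamma^i)>\sigma_i\theta$.

Since $\theta$ is nondecreasing, this strict inequality propagates backward to $\xi=0$. Hence
$$\phi_i(\gamma^i(\xi))=\max\{\phi_i(\bar d^i),\ \sigma_i\theta(\xi)\},\qquad0\le\xi\le\xi_1 .$$
So $\theta$ determines $\gamma$ on this interval. Because $\gamma$ is injective, $\theta$ is strictly increasing, and it ends at $\theta(\xi_1)=\sqrt{2s_\star}$. The limit curve is therefore unique up to $\xi_1$.

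Theorem 2(ii) now gives $\varepsilon^2\log T_\varepsilon(\xi)\to\theta(\xi)^2/2$ in probability for $0<\xi<\xi_1$. Inverting this relation, at $t=e^{s/\varepsilon^2}$ both $d(t/2)$ and $d(t)$ converge in probability to the spread $d_s$ defined by
$$\phi_i(d_s^i)=\max\{\phi_i(\bar d^i),\ \sigma_i\sqrt{2s}\}.$$
By monotonicity of $d$, (5) and (S1), we obtain $x(t)\to\hat x(d_s)$ in probability. The limiting private multipliers are
$$\phi_i(d^i_s)+\big(\Delta^i_v(\bar d)-\bar d^i+d^i_s\big)_+ ,$$
which is (10).

Every $d_s^i$ is positive for $s<s_\star$, which gives the lower bound on $\tau_1$. Before $\tau_1$, $H$ equals the continuous function $\min_iH_i$, which is at most $s_\star$ on $\{0\le d\le\bar d\}$. Step 1 of the previous proof and (7) give the upper bound. ∎

*Remark 2.* Formula (10) describes a price floor $\sigma_i\varepsilon\sqrt{2\log t}$ that rises with time. Multipliers at the floor rise with it, while the others decrease by a common amount. Within the hypotheses of Theorem 3, the initialization affects the route but not the exponent $s_\star$.

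## IV. Examples

**Sensing placement.** Take the game of [1] with a common coupling weight,
$$f_v=|z_v-\mathbf t_v|^2+\rho\sum_{u\ne v}|z_v-z_u|^2,\qquad\rho\ge0 .$$
The groups $S_i$ are disjoint, and the center of each group is confined to a half-plane. By symmetry, $AM^{-1}a^i_v$ does not depend on $v\in S_i$. Assumption 2 therefore holds with $w^i_v=1/|S_i|$, for any number of groups.

Suppose there is one group containing all agents, and $\Sigma=I$. Then $M^\top a=2a$, and the unprojected error satisfies
$$\mathrm d\tilde\lambda=g\,\mathrm dt,\qquad\mathrm dg=-(2g+|a|^2\tilde\lambda)\,\mathrm dt+\varepsilon a^\top\mathrm dW .$$
This gives $\sigma^2=1/4$. Under the hypotheses of Theorem 3, $\varepsilon^2\log\tau\to2\lambda_\star^2$.

For instance, take three agents and $\lambda_\star=3$, and start at the equilibrium with multipliers $(1,2,6)$. With $y=\sqrt{s/2}$, the limiting multipliers at time $e^{s/\varepsilon^2}$ are as follows.

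| Range of $s$ | Limiting multipliers |
|---|---|
| $0<s\le2$ | $(1,\ 2,\ 6)$ |
| $2\le s\le50/9$ | $\big(y,\ \tfrac{5-y}2,\ \tfrac{13-y}2\big)$ |
| $50/9\le s<18$ | $(y,\ y,\ 9-2y)$ |
| $s>18$ | $(3,\ 3,\ 3)$ |

**A disconnected equilibrium set.** Harker's game [16], without its box constraints, has
$$M=\begin{bmatrix}2&8/3\\5/4&2\end{bmatrix},\qquad\mathbf r=-\begin{bmatrix}34\\97/4\end{bmatrix},\qquad z_1+z_2\le15 .$$
Its GNEs are the v-GNE $(5,9)$ and the ray $(y,15-y)$ with $y\ge9$. On the ray, the smaller multiplier is $2y/3-6$ and the spread is $y/12+1/4$. One finds $\hat\lambda(d)=8(d-1)_+$, so here erosion lowers the barrier.

Start at a KKT point on the ray with $y>9$. Theorem 2(ii), (iii) and Lemma 7 give, for every $\xi\in(0,\ell]$,
$$\varepsilon^2\log T_\varepsilon(\xi)\to\frac{(2y/3-6)^2}{2\sigma^2}\qquad\text{in probability}.$$
On the logarithmic time scale, the equilibrium does not move until this threshold. It then jumps to the other component of the GNE set.

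## V. Conclusion

Under nondegenerate gradient noise, the non-variational equilibria of these dynamics are transient, because the projection at zero forces exact multiplier consensus. While the disputed multipliers remain positive, the route follows the lowest barrier, and the elapsed time is set by the highest barrier met.

The analysis requires all agents to observe the same decision vector and $A$ to have full row rank. Private measurement errors, which can recreate disagreement, remain to be understood. So do dependent constraints and the exact time scale after an avalanche.
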